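\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}^{s}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Malliavin Weights and a Cameron--Martin Theorem\\ for Max-stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malliavin-type estimators for the density of a max-stable field rest on an integration by parts formula at finitely many locations. We find the least variance that the weight in such a formula can have, and construct a weight attaining it, up to constants that depend on neither the number nor the position of the locations. For a class of Brown--Resnick fields that includes all variograms $|t|^{\alpha}$, $0<\alpha<2$, the answer is the inverse of a Mat\'ern covariance matrix. We also prove a Cameron--Martin theorem: on any index set, adding a function to the field gives an equivalent law if the function has a Sobolev extension, and a singular law otherwise. On $\R^m$ we require the variogram to grow faster than $8m\log|t|$, and we show that the constant $8m$ cannot be lowered.
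\end{abstract}

\section{Introduction}

Max-stable fields are the standard models for spatial extremes, such as annual maxima of rainfall over a region. Their densities are sums over all partitions of the set of locations. When there are many locations, this formula says little even about how the law responds to a change of trend.

We consider Brown--Resnick fields. Let $X(\cdot)$ be a centered Gaussian field on $\R^m$ with stationary increments, $X(0)=0$ and variogram $\gamma(t)=\Var X(t)$. Let $X_n(\cdot)$ be independent copies of it, and let $(A_n)$ be the arrival times of an independent Poisson process of rate one. Put
\begin{equation}\label{eq:M}
y_n(t)=-\log A_n+X_n(t)-\gamma(t)/2,\qquad M(t)=\sup_{n\ge1}y_n(t).
\end{equation}
We call the $y_n$ \emph{paths}. The field $M(\cdot)$ is stationary with standard Gumbel marginals \cite{KSH}. Any other choice of drift in (\ref{eq:M}) adds a deterministic function to $M(\cdot)$. When a set $S=\{t_1,\dots,t_d\}$ is fixed, $M$ denotes the vector $(M(t))_{t\in S}$ and $f=f_S$ denotes its density.

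Blanchet and Liu \cite{BL} estimate $f$ without summing over partitions. The identity behind their estimator has the form
\begin{equation}\label{eq:ibp}
E\langle h,\nabla F(M)\rangle=E[F(M)H],
\end{equation}
and we call $H$ a \emph{weight} for the direction $h\in\R^S$. They obtain one by moving all the Gaussian vectors in the direction $h$. For the maximum of $n$ vectors with covariance $\Sigma$ this gives $H=h^T\Sigma^{-1}(X_1+\dots+X_n)$, whose variance is $n\,h^T\Sigma^{-1}h$. For the infinite maximum, $n$ is replaced by a random index beyond which no path contributes. That index grows with the region covered by $S$, and $S$ is held fixed in \cite{BL}.

How small can the variance of a weight be, and which directions $h$ remain available when the locations fill out an infinite set? We answer both questions under conditions C1 and C2 of Section \ref{sec:strategy}. The contributions are the following.

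\begin{enumerate}
\item The least variance of a weight is $h^TJ_Sh$, where $J_S$ is the Fisher information matrix of $f_S$ under translations. We prove that $J_S$ lies between two constant multiples of $K_S^{-1}$, where $K$ is a Mat\'ern covariance, with the same constants for all finite $S$. An explicit weight attains this order in all directions simultaneously (Theorem \ref{thm:J}).

\item For every $T\subseteq\R^m$ and every $h:T\to\R$, the laws of $M(\cdot)+h$ and $M(\cdot)$ on $T$ are either equivalent or singular. They are equivalent exactly when $h$ extends to a function in a certain Sobolev space (Theorem \ref{thm:CM}). This is the counterpart of the Cameron--Martin theorem \cite{Bog} and of Shepp's theorem for independent sequences \cite{Shepp}. The space is not that of the driving field. For $\gamma(t)=|t|^\alpha$, a shift of $X(\cdot)$ is measured by $\int|\xi|^{m+\alpha}|\hat h|^2$, and a shift of $M(\cdot)$ by $\int(1+|\xi|^{m+\alpha})|\hat h|^2$.

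\item Both theorems become false if the constant $8m$ in the growth condition C2 is replaced by any smaller number (Theorem \ref{thm:sharp}).

\item For power variograms, $J_S$ is also comparable to the inverse covariance matrix of $M$. Hence generalized least squares estimates a trend within a constant factor of the Cram\'er--Rao bound of the full likelihood, whatever the locations and covariates (Corollary \ref{cor:gls}).
\end{enumerate}

Apart from \cite{BL}, the closest work that we know is the following. Dombry, Engelke and Oesting \cite{DEO} prove differentiability in quadratic mean with respect to dependence parameters. Koch and Robert \cite{KR} justify likelihood ratio estimators of derivatives using the partition formula. Costac\`eque-Cecchi and Decreusefond \cite{CD} derive functional identities for max-stable vectors from the Poisson representation. These papers all concern a fixed finite-dimensional vector. We have not found information bounds that are uniform in the locations, or a description of the admissible shifts of the field.

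Section \ref{sec:strategy} builds the weight. Section \ref{sec:main} states and proves the theorems, and Section \ref{sec:examples} gives examples. The appendix contains the estimate behind Theorem \ref{thm:sharp}.

\section{General Strategy and Background}\label{sec:strategy}

The first step identifies the best possible weight. The second sets up integration by parts for a single path. In the third we move a path only on those cubes where it comes close to the maximum of the others. Summing over the paths then gives a weight in which each cube involves a bounded number of paths on average, however large $S$ is.

We use two assumptions. The first is in force throughout, and the second is not needed in this section.

\begin{enumerate}
\item[C1)] $\gamma(t)=\int|e^{i\xi\cdot t}-1|^2g(\xi)\,d\xi$ with $g$ even, and there is $s>m/2$ such that $g(\xi)\ge c(1+|\xi|^2)^{-s}$ for all $\xi$ and $g(\xi)\le C|\xi|^{-2s}$ for $|\xi|\ge1$.
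\item[C2)] $\liminf_{|t|\to\infty}\gamma(t)/\log|t|>8m$.
\end{enumerate}

Positive constants $c,C$ may change from line to line. They may depend on $\gamma$, but not on the locations or on $h$. Multiples of $|t|^\alpha$, $0<\alpha<2$, satisfy both assumptions with $s=(m+\alpha)/2$. Under C1, $\gamma$ is bounded by a positive power of $|t|$ near zero, so we take $X(\cdot)$ continuous.

Put $Y=X-\gamma/2$. The paths form a Poisson process whose intensity $\nu$ is the image of $e^{-u}du\otimes P$ under $(u,Y)\mapsto u+Y$. We use the same letter for its image in $\R^S$. Let $M^{(n_1,\dots,n_k)}$ be the maximum with the indicated paths deleted. The Mecke formula \cite[Chapter 4]{LP} says that
\begin{equation}\label{eq:mecke}
E\sum_{n_1,\dots,n_k\text{ distinct}}G\big(y_{n_1},\dots,y_{n_k},M^{(n_1,\dots,n_k)}\big)=\int EG(z_1,\dots,z_k,M)\,\nu^{k}(dz)
\end{equation}
for nonnegative or absolutely integrable $G$.

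For $j\in\Z^m$ let $Q_j=j+[-1,1]^m$. With $\theta=E\sup_{Q_0}e^Y<\infty$, stationarity gives
\begin{equation}\label{eq:tails}
\nu\Big(\sup_{Q_j}y>\ell\Big)=\theta e^{-\ell},\qquad P\Big(\sup_{Q_j}e^{-M}>z\Big)\le e^{-cz}.
\end{equation}
The second bound holds because $\nu(\inf_{Q_0}y>-\log z)=zE\inf_{Q_0}e^Y$.

The Mat\'ern covariance is
\[
K(t)=\int e^{i\xi\cdot t}(1+|\xi|^2)^{-s}d\xi,\qquad K_S=(K(t-t'))_{t,t'\in S}.
\]
Its reproducing kernel Hilbert space is the $L^2$ Sobolev space $\Hs$ of order $s$ on $\R^m$. We write $\|\cdot\|_s$ for the norm, which dominates a multiple of $\|\cdot\|_\infty$. A finitely supported signed measure $\rho$ has dual norm given by $\|\rho\|_{-s}^2=\int|\hat\rho|^2(1+|\xi|^2)^{-s}d\xi$. For a function $h$ on a set $T$ put
\[
\|h\|_{s,T}=\inf\{\|\tilde h\|_s:\tilde h\in\Hs,\ \tilde h=h\text{ on }T\}\in[0,\infty].
\]
For finite $S$ we have $\|h\|_{s,S}^2=h^TK_S^{-1}h$, and the minimal extension is linear in $h$.

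Fix a smooth $\chi$ supported in $(-1,1)^m$ whose integer translates $\chi_j$ sum to one. Then
\begin{equation}\label{eq:sob}
\sum_j\|\chi_jh\|_s^2\le C\|h\|_s^2,\qquad \Big\|\sum_j\varphi_j\Big\|_s^2\le C\sum_j\|\varphi_j\|_s^2\quad\text{if each $\varphi_j$ vanishes off $Q_j$}.
\end{equation}
Indeed, for any smooth cutoff $\omega$ with translates $\omega_j$, the maps $h\mapsto(\omega_jh)_j$ and $(\varphi_j)_j\mapsto\sum\omega_j\varphi_j$ are bounded for integer orders by the Leibniz rule, and hence for order $s$ by interpolation.

Call $\rho$ a \emph{contrast} if it is finitely supported with total mass zero. Then $\Var\rho(X)=\int|\hat\rho|^2g\ge c\|\rho\|_{-s}^2$. Consequently the seminorm
\[
|h|_T=\sup\{\rho(h):\rho\text{ a contrast supported in }T,\ \Var\rho(X)\le1\}
\]
satisfies
\begin{equation}\label{eq:dom}
|h|_T\le C\|h\|_s\qquad(h\in\Hs).
\end{equation}

\subsection{Step 1: Weights and Fisher Information}

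A weight is a square integrable $H$ satisfying (\ref{eq:ibp}) for every bounded $F$ with bounded continuous gradient. If one exists, then $\partial_hf=-f\,E[H\mid M=\cdot\,]$ in the sense of distributions. Thus
\[
\zeta_h=-(\partial_hf/f)(M)=E[H\mid M]
\]
is the weight of least variance. It is centered, and $E\zeta_h^2=h^TJ_Sh$ defines $J_S$. Proposition \ref{prop:weight} below provides a weight in every direction, so $f\in W^{1,1}(\R^S)$ and
\begin{equation}\label{eq:tv}
\|f(\cdot-h)-f\|_1\le\|\partial_hf\|_1\le(h^TJ_Sh)^{1/2}\le(EH^2)^{1/2}.
\end{equation}

\subsection{Step 2: Integration by Parts for a Single Path}

Use the coordinates $a=y(t_1)$ and $z=(y(t_i)-y(t_1))_{i\ge2}$ on $\R^S$. Then $\nu$ is the product of $e^{-a}da$ and the law of the increments of $Y$ tilted by $e^{Y(t_1)}$. Tilting a Gaussian law changes only its mean. Therefore $\nu$ has a density $e^{-W}$, where $W$ is a quadratic polynomial whose Hessian $\Theta$ satisfies $h^T\Theta h=|h|_S^2$. In particular $f$ exists \cite[Proposition 2.1]{DEO}. Since $\nabla W$ depends only on the increments,
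\begin{equation}\label{eq:int}
\int_{\{\max y>\ell\}}(1+|\nabla W|)^2\,d\nu=C_Se^{-\ell}
\end{equation}
for a finite $C_S$ that may depend on $S$.

\begin{lemma}\label{lem:div}
Let $v:\R^S\to\R^S$ be bounded and Lipschitz, and suppose that it vanishes on $\{\max y\le\ell\}$ for some $\ell$. Put $\delta v=\langle\nabla W,v\rangle-\operatorname{div}v$. For bounded Lipschitz $G$,
\[
\int\langle v,\nabla G\rangle\,d\nu=\int G\,\delta v\,d\nu,\qquad
\int(\delta v)^2d\nu=\int\Big(|v|_S^2+\sum_{a,b}\partial_av_b\,\partial_bv_a\Big)d\nu .
\]
In particular $\int\delta v\,d\nu=0$.
\end{lemma}

\begin{proof}
For smooth compactly supported $v$, the first identity is ordinary integration by parts. Applying it with $G=\delta v$ gives
\[
\int(\delta v)^2d\nu=\int\Big(v^T\Theta v+\sum_{a,b}v_a\big(\partial_bW\,\partial_av_b-\partial_b\partial_av_b\big)\Big)d\nu .
\]
Integrating the last term by parts in $y_b$ gives the second identity. Mollification extends both to compactly supported Lipschitz fields. A cutoff and dominated convergence, using (\ref{eq:int}), give the general case.
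\end{proof}

\subsection{Step 3: Moving a Path Only Where It Is High}

Let $h\in\Hs$, $h_j=\chi_jh$ and $S_j=S\cap Q_j$. Sums run over the finitely many $j$ with $S_j\ne\emptyset$. For almost every $y$, the maximum of $y$ on $S_j$ is attained at a single point $\tau_j=\tau_j(y)$. We cut off each $h_j$ according to that maximum. Smooth cutoffs are a familiar device in the Malliavin calculus of suprema; see \cite{GK}.

\begin{lemma}\label{lem:cut}
Let $\psi_j:\R\to[-1,1]$ be $1$-Lipschitz and vanish below $\ell_j-1$, where $\ell_j\in(-\infty,\infty]$. Then $v(y)=\sum_j\psi_j(\max_{S_j}y)\,h_j$ satisfies
\[
\int(\delta v)^2d\nu\le C\sum_je^{-\ell_j}\|h_j\|_s^2 .
\]
\end{lemma}

\begin{proof}
Let $I_j$ be the indicator of $\{\max_{S_j}y>\ell_j-1\}$. By (\ref{eq:dom}) and (\ref{eq:sob}), $|v|_S^2\le C\sum_jI_j\|h_j\|_s^2$. Also, almost everywhere,
\[
\sum_{a,b}\partial_av_b\,\partial_bv_a=\sum_{i,j}\psi_i'\psi_j'\,h_i(\tau_j)h_j(\tau_i)\le5^m\sum_jI_j\|h_j\|_\infty^2,
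\]
because a term vanishes unless $Q_i$ meets $Q_j$. Finally $\int I_j\,d\nu\le\theta e^{1-\ell_j}$ by (\ref{eq:tails}). Now apply Lemma \ref{lem:div}.
\end{proof}

\subsection{Final Form of the Weight}

Let $\psi(z)=\min\{1,(1+z)^+\}$. For $x,y\in\R^S$ put $z_j=\max_{S_j}y-\min_{S_j}x$ and $v(y;x)=\sum_j\psi(z_j)h_j$. Applying $\delta$ in the variable $y$ gives
\[
u(y;x)=\sum_j\Big(\psi(z_j)\langle\nabla W(y),h_j\rangle-I(-1<z_j<0)\,h_j(\tau_j(y))\Big).
\]
Our weight is
\begin{equation}\label{eq:H}
H=\sum_{n\ge1}u\big(y_n;M^{(n)}\big).
\end{equation}
It is a function of finitely many paths, since those that stay below $\min_S\min(y_1,y_2)-1$ on $S$ play no role.

\begin{proposition}\label{prop:weight}
The variable $H$ is a weight for the restriction of $h$ to $S$, and $EH^2\le C\|h\|_s^2$.
\end{proposition}

\begin{proof}
For every $x\ge M$, $|u(y;x)|$ is at most a fixed multiple of $(1+|\nabla W(y)|)I(\max y>\min M-1)$. By (\ref{eq:int}), and since $e^{-\min M}$ has all moments, the integrals below converge absolutely.

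Ties between paths have probability zero, so (\ref{eq:mecke}) gives
\[
E\langle h,\nabla F(M)\rangle=E\int\sum_{t\in S}h(t)\,(\partial_tF)(M\vee y)\,I\big(y(t)>M(t)\big)\,\nu(dy).
\]
If $y(t)>M(t)$, then $z_j>0$ for every $j$ with $t\in S_j$, and so the $t$-th coordinate of $v(y;M)$ equals $h(t)$. The integrand is therefore $\langle v(y;M),\nabla_y[F(M\vee y)]\rangle$. By Lemma \ref{lem:div} and (\ref{eq:mecke}), the right-hand side equals
\[
E\int F(M\vee y)\,u(y;M)\,\nu(dy)=E[F(M)H].
\]

For the second moment, (\ref{eq:mecke}) gives
\[
EH^2=E\int u(y;M)^2\nu(dy)+E\iint u(y;M\vee z)\,u(z;M\vee y)\,\nu(dy)\nu(dz).
\]
Put $L_j=\min_{S_j}M$. By Lemma \ref{lem:cut}, the first integral is at most $C\sum_je^{-L_j}\|h_j\|_s^2$.

Next let $\Delta(y,z)=u(y;M\vee z)-u(y;M)$. Since $\int u(y;x)\nu(dy)=0$ for every $x$, the double integral equals $\iint\Delta(y,z)\Delta(z,y)$, which is at most $\iint\Delta(y,z)^2$. For fixed $M$ and $z$, Lemma \ref{lem:cut} applies to $\Delta(\cdot,z)$ with
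\[
\psi_j=\psi\big(\cdot-\min\nolimits_{S_j}(M\vee z)\big)-\psi(\cdot-L_j).
\]
This function vanishes below $L_j-1$. It vanishes identically unless $z(t)>L_j$, where $t$ is a fixed minimizer of $M$ on $S_j$, and the set of such $z$ has $\nu$-measure $e^{-L_j}$. Hence
\[
EH^2\le C\sum_jE\big(e^{-L_j}+e^{-2L_j}\big)\|h_j\|_s^2\le C\|h\|_s^2,
\]
by (\ref{eq:tails}) and (\ref{eq:sob}).
\end{proof}

Integration by parts through motions of Poisson points is classical \cite{AKR}, and the expansion of $EH^2$ is that of the Kabanov--Skorohod isometry. The uniformity in $S$ comes from the choice of $v$.

Given $h\in\R^S$, apply (\ref{eq:H}) to its minimal extension. The result is linear in $h$, so it equals $\langle h,\mathbf H_S\rangle$ for a random vector $\mathbf H_S$. This vector can take the place of $\Sigma^{-1}\sum_{k\le N}X_k$ in the density formula of \cite{BL}. It does not remove the singularity of the Newtonian kernel there, which is a separate issue.

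\section{Main Results}\label{sec:main}

We write $\preceq$ for the order of quadratic forms.

\begin{theorem}\label{thm:J}
Assume C1 and C2. There are constants $c,C>0$, depending only on $\gamma$, such that for every finite $S\subset\R^m$,
\[
cK_S^{-1}\preceq J_S\preceq\Cov(\mathbf H_S)\preceq CK_S^{-1}.
\]
\end{theorem}

For $T\subseteq\R^m$ and $h:T\to\R$, let $P_h$ be the law of $(M(t)+h(t))_{t\in T}$ on the product $\sigma$-field.

\begin{theorem}\label{thm:CM}
Assume C1 and C2, and let $T$ and $h$ be arbitrary. If $h$ is the restriction of a function in $\Hs$, then $P_h$ and $P_0$ are equivalent. Otherwise they are mutually singular.
\end{theorem}

Thus $M(\cdot)$ has the same admissible shifts as the Gaussian field with covariance $K$, and carries the same information about a trend up to constants. The upper bound and the equivalence use only C1. The remaining assertions need a growth condition, and the one we impose has the best constant.

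\begin{theorem}\label{thm:sharp}
Let $s>m/2$ and $0<\kappa<8m$. There is a variogram satisfying C1, with $\gamma(t)\ge\kappa\log|t|$ for $|t|\ge2$, that has the following properties.
\begin{enumerate}
\item[(a)] There are finite sets $S_k\subset\Z^m$ with $\one^TJ_{S_k}\one/|S_k|\to0$.
\item[(b)] There are $T\subset\Z^m$ and $h$ with $\sum_{t\in T}h(t)^2=\infty$ such that $P_h$ and $P_0$ are not singular.
\end{enumerate}
\end{theorem}

Since $K$ is summable over $\Z^m$, we have $\|h\|_{s,T}^2\ge c\sum_Th(t)^2$ for $T\subseteq\Z^m$. So (a) and (b) violate the conclusions of Theorems \ref{thm:J} and \ref{thm:CM}. The variogram in Theorem \ref{thm:sharp} grows in widely separated steps. We do not know whether every variogram asymptotic to $\kappa\log|t|$ with $\kappa<8m$ behaves in the same way.

\subsection{Proof of Theorem \ref{thm:J}}

The last two inequalities follow from (\ref{eq:tv}) and Proposition \ref{prop:weight}. For the first, we detect the shift with one bounded statistic on each cube and then add these statistics.

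\begin{lemma}\label{lem:ext}
If $t_0\in B\subseteq Q_j$, then $\|h\|_{s,B}\le C(|h(t_0)|+|h|_B)$. Moreover, for every $T$,
\begin{equation}\label{eq:glue}
\|h\|_{s,T}^2\le C\sum_j\|h\|_{s,T\cap Q_j}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $j=0$, and let $\omega$ be a smooth cutoff equal to one on $Q_0$. Let $\rho$ be finitely supported in $B$. Its total mass $p=\rho(\omega)$ satisfies $|p|\le C\|\rho\|_{-s}$, so the contrast $\rho_0=\rho-p\delta_{t_0}$ satisfies $\|\rho_0\|_{-s}\le C\|\rho\|_{-s}$. For $|\xi|\le1$, testing $\rho_0$ against $\omega(t)(e^{i\xi\cdot t}-1)$ gives $|\hat\rho_0(\xi)|\le C|\xi|\,\|\rho\|_{-s}$. Since $\int_{|\xi|\le1}|\xi|^2g<\infty$, the upper bound in C1 yields $\Var\rho_0(X)\le C\|\rho\|_{-s}^2$. Therefore
\[
|\rho(h)|\le C\big(|h(t_0)|+|h|_B\big)\|\rho\|_{-s},
\]
and the Riesz representation theorem gives the required extension.

For (\ref{eq:glue}), let $\tilde h_j$ extend $h$ from $T\cap Q_j$. Then $\sum_j\chi_j\tilde h_j$ extends $h$ from $T$, and (\ref{eq:sob}) applies.
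\end{proof}

The next lemma uses the fact that a high value of $M(\cdot)$ usually comes from one path that dominates the whole cube. Domination by one path is the concurrence event of \cite{DRS}.

\begin{lemma}\label{lem:local}
Let $B\subseteq Q_j$ be nonempty, and let $D$ be the supremum of $\|f_S(\cdot-h)-f_S\|_1$ over finite $S\subseteq B$. Then $D\ge c\min\{1,\|h\|_{s,B}\}$.
\end{lemma}

\begin{proof}
By stationarity take $j=0$, and fix $t_0\in B$. The Gumbel marginal at $t_0$ gives
\[
D\ge|\exp(-e^{h(t_0)})-e^{-1}|\ge c\min\{1,|h(t_0)|\}.
\]
By Lemma \ref{lem:ext}, it remains to prove $D\ge cb$ whenever $\rho$ is a contrast in $B$ with $\Var\rho(X)\le1$ and $b=\rho(h)\in[0,1]$.

Let $S$ consist of $t_0$ and the support of $\rho$, and put $G(x)=I(x(t_0)>r)e^{i\rho(x)}$. We have $|EG(M+h)-EG(M)|\le D$. We also have $|EG(M+h)-e^{ib}EG(M)|\le D$, because the events $\{M(t_0)>r\}$ and $\{M(t_0)+h(t_0)>r\}$ are nested and their probabilities differ by at most $D$. Since $|e^{ib}-1|\ge b/2$,
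\[
b\,|EG(M)|\le4D .
\]

We now choose $r$. Applying (\ref{eq:mecke}) to the path that is highest at $t_0$,
\[
EG(M)=\int_{\{y(t_0)>r\}}E\big[I(y(t_0)>M(t_0))\,e^{i\rho(M\vee y)}\big]\nu(dy).
\]
The bracket equals $e^{i\rho(y)}$ unless $\max M\ge\min y$, an event of probability at most $\theta e^{-\min y}$. Put $\Lambda=E\exp(3\sup_{Q_0}|Y|)$. Replacing the bracket by $e^{i\rho(y)}$ changes the integral by at most
\[
2\theta\int_{\{y(t_0)>r\}}e^{-\min y}\nu(dy)=\theta e^{-2r}Ee^{2Y(t_0)-\min Y}\le\Lambda^2e^{-2r}.
\]
After the replacement the integral is $e^{-r}Ee^{Y(t_0)+i\rho(Y)}$, whose modulus is $e^{-r-\Var\rho(X)/2}\ge e^{-r-1/2}$. Taking $e^{-r}=1/(4\Lambda^2)$ gives $|EG(M)|\ge1/(12\Lambda^2)$.
\end{proof}

For disjoint compact sets $B,B'$, let $\beta(B,B')$ be the total variation distance between the joint law of the restrictions of $M(\cdot)$ to $B$ and $B'$ and the product of their laws. Here total variation is the largest difference between the probabilities of an event. Theorem 2.2 of Dombry and Eyi-Minko \cite{DE} states, in our notation, that
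\begin{equation}\label{eq:beta}
\beta(B,B')\le2\Big(E\sup_Be^{-M}+E\sup_{B'}e^{-M}\Big)\,E\min\Big\{\sup_Be^Y,\sup_{B'}e^Y\Big\}.
\end{equation}

\begin{lemma}\label{lem:var}
Assume C2. Let $F_j$ be a measurable function of finitely many coordinates in $Q_j$, with $|F_j|\le1$. For finitely many nonzero numbers $b_j$,
\[
\Var\sum_jb_jF_j(M)\le C\sum_jb_j^2.
\]
\end{lemma}

\begin{proof}
For disjoint cubes, $|\Cov(F_i(M),F_j(M))|\le2\beta(Q_0,Q_{j-i})$. It suffices to show that these coefficients are summable.

The variables $O_j=\sup_{Q_j}|X-X(j)|$ have a common law with all exponential moments. On $Q_j$ we have $\gamma\ge\gamma(j)-C\sqrt{\gamma(j)}$, since $\sqrt\gamma$ is subadditive. Bound the minimum in (\ref{eq:beta}) by the geometric mean, and use (\ref{eq:tails}) and H\"older's inequality. For each $p>1$ this gives
\[
\beta(Q_0,Q_j)\le Ce^{-\gamma(j)/4+C\sqrt{\gamma(j)}}\,Ee^{(X(j)+O_0+O_j)/2}\le C_p\,e^{-(2-p)\gamma(j)/8+C\sqrt{\gamma(j)}} .
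\]
By C2 the last expression is summable over $\Z^m$ when $p$ is close to one.
\end{proof}

Now fix $S$ and $h\in\R^S$, and put $b_j=\|\partial_hf_{S_j}\|_1$. Apply Lemma \ref{lem:local} to $\varepsilon h$ on $S_j$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $b_j\ge c\|h\|_{s,S_j}$.

Let $F_j=-\operatorname{sign}(\partial_hf_{S_j})$. Differentiating $EF_j(M+\varepsilon h)$ at zero, once through $f_S$ and once through $f_{S_j}$, shows that $E[F_j(M)\zeta_h]=b_j$. Since $\zeta_h$ is centered, Lemma \ref{lem:var} yields
\[
\sum_jb_j^2=E\Big[\zeta_h\sum_jb_jF_j(M)\Big]\le(h^TJ_Sh)^{1/2}\Big(C\sum_jb_j^2\Big)^{1/2}.
\]
Together with (\ref{eq:glue}), this gives $h^TK_S^{-1}h\le C\sum_jb_j^2\le C\,h^TJ_Sh$. \qed

\subsection{Proof of Theorem \ref{thm:CM}}

\emph{Equivalence.} It suffices to take $T=\R^m$ and $h\in\Hs$. By (\ref{eq:dom}), $h-h(0)$ lies in the Cameron--Martin space of $X(\cdot)$. The Cameron--Martin theorem \cite{Bog}, together with a change of variables in $e^{-u}du$, shows that translation by $h$ preserves the null sets of $\nu$.

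Let $P_0(\mathcal A)=0$. By (\ref{eq:mecke}), $P(M\vee z_1\vee\dots\vee z_k\in\mathcal A)=0$ for $\nu^k$-almost every $z$. The same then holds with each $z_i$ replaced by $z_i+h$. By (\ref{eq:mecke}) again, almost surely there is no finite set of paths whose translation by $h$ brings the maximum into $\mathcal A$.

If $h$ has compact support $B$, then $M(\cdot)+h$ is obtained in just this way. Indeed, it is enough to translate the finitely many paths with $\sup_By_n\ge\inf_BM-\|h\|_\infty$. Hence $P_h(\mathcal A)=0$.

For general $h$, take compactly supported $h^{k}\to h$ in $\Hs$. By (\ref{eq:tv}) and Proposition \ref{prop:weight}, $P_h$ and $P_{h^k}$ differ by at most $C\|h-h^k\|_s$ on every cylinder set, and hence on every measurable set. So again $P_h(\mathcal A)=0$. Thus $P_h\ll P_0$. Applying this to $-h$ and translating gives $P_0\ll P_h$.

\medskip
\emph{Singularity.} Suppose $\|h\|_{s,T}=\infty$, and put $T_j=T\cap Q_j$. We show that the total variation distance is one.

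Assume first that every $\|h\|_{s,T_j}$ is finite. By (\ref{eq:glue}), $\sum_j\min\{1,\|h\|_{s,T_j}^2\}=\infty$. Lemma \ref{lem:local} gives functions $F_j$ of finitely many coordinates in $T_j$, bounded by one, such that the numbers $b_j=EF_j(M+h)-EF_j(M)$ satisfy $\sum b_j^2=\infty$. The means of $\sum_{|j|\le k}b_jF_j$ under $P_h$ and $P_0$ differ by $B_k=\sum_{|j|\le k}b_j^2$. Both variances are at most $CB_k$, by Lemma \ref{lem:var} applied to $F_j$ and to $F_j(\cdot+h)$. Since $B_k\to\infty$, Chebyshev's inequality finishes this case.

Assume next that $\|h\|_{s,T_j}=\infty$ for some $j$. Then there is a point such that $\|h\|_{s,T\cap U}=\infty$ for every ball $U$ centered there. Otherwise a finite cover of $Q_j$ and a smooth partition of unity would give an extension from $T_j$. By stationarity we may take this point to be the origin.

For small $U$, Lemma \ref{lem:ext} gives $|h|_{T\cap U}=\infty$. Choose contrasts $\rho_k$ in $T\cap U$ with $\rho_k(h)=1$ and $\Var\rho_k(X)\le2^{-k}$, and let
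\[
\mathcal A=\{x:\rho_k(x+\gamma/2)\to0\}.
\]
Almost surely every path lies in $\mathcal A$. So if one path attains the maximum throughout $U$, then $M(\cdot)\in\mathcal A$ and $M(\cdot)+h\notin\mathcal A$. By (\ref{eq:mecke}), this happens with probability at least
\[
\int P\Big(\sup_UM<\inf_Uy\Big)\nu(dy)=\frac{E\inf_Ue^Y}{E\sup_Ue^Y}.
\]
The ratio tends to one as $U$ shrinks, by continuity and dominated convergence. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We use the following estimate, which is proved in the appendix.

\begin{proposition}\label{prop:exch}
Fix $\varepsilon>0$ and let $\sigma\to\infty$ along a sequence, with $d\ge e^{(1/4+\varepsilon)\sigma^2}$. Let $Z_i=\sigma\xi_i+\eta_i$ for $i\le d$, where the $\xi_i$ are independent standard normal variables and $\eta$ is an independent centered Gaussian vector with $\max_i\Var\eta_i\to0$. Using independent copies $Z_n$ of $Z$, put
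\[
M_i=\sup_n\{-\log A_n+Z_{n,i}-\tfrac12\Var Z_i\}.
\]
Then the least variance of a weight for the direction $\one$ is $o(d)$.
\end{proposition}

This loss of information is not visible in the extremal coefficient, the usual measure of the effective number of independent locations. For $\eta=0$ that coefficient is
\[
E\max_ie^{\sigma\xi_i-\sigma^2/2}=d\,P\Big(\sigma+\xi_1>\max_{i\ge2}\xi_i\Big),
\]
which is asymptotic to $d$ as long as $d\le e^{(1/2-\varepsilon)\sigma^2}$.

Let $\Gamma$ be a smooth correlation function supported in the unit ball, with spectral density $g_0$. Put $R_k=2^{k!}$ and $\sigma_k^2=(\kappa/2)\log R_{k+1}$, and define
\[
\gamma(t)=2\Big(1-\Gamma(t)\frac{K(t)}{K(0)}\Big)+2\sum_{k\ge1}\sigma_k^2\big(1-\Gamma(t/R_k)\big).
\]
The series converges because $\sum\sigma_k^2R_k^{-2}<\infty$. The first term has spectral density $g_0*(1+|\cdot|^2)^{-s}/K(0)$. This is comparable to $(1+|\xi|^2)^{-s}$, since $g_0$ is a rapidly decreasing probability density. The series has spectral density $\sum_k\sigma_k^2R_k^mg_0(R_k\xi)$, which is $O(|\xi|^{-2s})$ on $|\xi|\ge1$. So C1 holds. For $R_k\le|t|<R_{k+1}$ we have $\gamma(t)\ge2\sigma_k^2\ge\kappa\log|t|$.

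Let $S_k=\{t\in R_k\Z^m:|t|\le R_{k+1}/R_k\}$ and $d_k=|S_k|=R_{k+1}^{m-o(1)}$. For distinct $t,t'\in S_k$,
\[
\gamma(t-t')=2\sigma^2+\gamma_k(t-t'),\qquad\sigma^2=1+\sum_{l\le k}\sigma_l^2\sim\sigma_k^2,
\]
where $\gamma_k$ is the part of the series with indices above $k$. Let $\eta$ be the Gaussian field with variogram $\gamma_k$ that vanishes at zero. On $S_k$ its variance is at most
\[
C(R_{k+1}/R_k)^2\sum_{l>k}\sigma_l^2R_l^{-2}\le C\sigma_{k+1}^2R_k^{-2}\longrightarrow0 .
\]
The law of a Brown--Resnick vector with standard marginals depends only on the variances of the Gaussian increments \cite{KSH}. Hence $M(\cdot)$ on $S_k$ has the law considered in Proposition \ref{prop:exch}. Since $(\log d_k)/\sigma^2\to2m/\kappa>1/4$, this proves (a).

For (b), pass to a subsequence with $\sum_k(\one^TJ_{S_k}\one/d_k)^{1/2}\le1/4$. For finite sets, (\ref{eq:beta}) and the identity $Ee^{(Y(t)+Y(t'))/2}=e^{-\gamma(t-t')/8}$ give
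\[
\beta(B,B')\le2(|B|+|B'|)\sum_{t\in B,\,t'\in B'}e^{-\gamma(t-t')/8}.
\]
We can therefore translate the sets successively by integer vectors so that they are disjoint and $\beta(S_1\cup\dots\cup S_{k-1},S_k)\le2^{-k-2}$.

Let $T=\bigcup_kS_k$ and $h=d_k^{-1/2}$ on $S_k$, so that $\sum_Th^2=\infty$. Each of $P_0$ and $P_h$ is within total variation distance $1/4$ of the product of its marginals on the $S_k$. By (\ref{eq:tv}), the two products are within $1/4$ of each other. So the distance between $P_0$ and $P_h$ is at most $3/4$. \qed

\section{Examples}\label{sec:examples}

Take first Brownian motion, the driving process in the numerical experiment of \cite{BL}. Here $m=s=1$ and $K(t)=\pi e^{-|t|}$. For $t_1<\dots<t_d$ with gaps $\Delta_i=t_{i+1}-t_i$, the least variance of a weight lies between two absolute multiples of
\[
h(t_1)^2+\sum_{i<d}\frac{\big(h(t_{i+1})-e^{-\Delta_i}h(t_i)\big)^2}{1-e^{-2\Delta_i}} .
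\]
On the whole line, a shift is admissible exactly when it is absolutely continuous with $\int(h^2+h'^2)<\infty$. For instance, $h(t)=|t|(1+|t|)^{-3/2}$ is admissible for Brownian motion, yet one realization of the max-stable process detects it with certainty. On $T=\Z$ the criterion is $\sum h(t)^2<\infty$.

Our second example is trend estimation. Suppose that we observe $M+Z\vartheta$ on $S$, where $\gamma$ is known and $Z$ is a known matrix of full column rank. The Cram\'er--Rao bound for $\vartheta$ is $(Z^TJ_SZ)^{-1}$. The generalized least squares estimator needs only the Gumbel mean and the covariance matrix $V_S$ of $M$, and its covariance is $(Z^TV_S^{-1}Z)^{-1}$.

\begin{corollary}\label{cor:gls}
Let $\gamma$ be a positive multiple of $|t|^\alpha$, $0<\alpha<2$. Then $V_S^{-1}\preceq J_S\preceq CV_S^{-1}$ for all finite $S$. In particular, for all $S$ and $Z$,
\[
(Z^TV_S^{-1}Z)^{-1}\preceq C\,(Z^TJ_SZ)^{-1}.
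\]
\end{corollary}

\begin{proof}
The first inequality is that of Cram\'er and Rao. By Theorem \ref{thm:J}, the second follows from $V_S\preceq CK_S$. So it suffices to show that $R(t)=\Cov(M(0),M(t))$ has a spectral density bounded by $C(1+|\xi|)^{-m-\alpha}$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $r=\sqrt{\gamma(t)}$. The bivariate law \cite{HR} is
\[
P(M(0)\le x,\,M(t)\le x+z)=\exp\big(-e^{-x}\Psi(r,z)\big),\quad
\Psi(r,z)=\Phi\Big(\frac r2+\frac zr\Big)+e^{-z}\Phi\Big(\frac r2-\frac zr\Big).
\]
Integrating first in $x$ in Hoeffding's covariance formula gives $R(t)=\int\log\big(\Psi(\infty,z)/\Psi(r,z)\big)dz$. Since $\partial_r\Psi=\phi(r/2+z/r)$, Tonelli's theorem and the substitution $z=rw$ yield
\[
R(t)=\int_{\sqrt{\gamma(t)}}^\infty r\,b(r)\,dr,\qquad
b(r)=2\int_0^\infty\frac{\phi(r/2+w)}{\Phi(r/2+w)+e^{-rw}\Phi(r/2-w)}\,dw .
\]
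Here we used that the last integrand is even in $w$. For $r,w\ge0$ its denominator is at least $1/2$, and each $r$-derivative of the denominator is bounded by a polynomial in $w$. Hence $b$ is smooth on $[0,\infty)$, and all its derivatives are $O(e^{-r^2/10})$.

It follows that $R$ is smooth away from zero and decreases rapidly at infinity with all its derivatives. Near zero, $|\partial^k(R(t)-R(0))|\le C_k|t|^{\alpha-|k|}$ for every multi-index $k$. A dyadic partition of unity therefore writes $R$ as a Schwartz function plus $\sum_{l\ge0}R^{[l]}$, where $R^{[l]}$ is $R-R(0)$ cut off to $|t|\asymp2^{-l}$. Integration by parts gives
\[
|\widehat{R^{[l]}}(\xi)|\le C\,2^{-l(m+\alpha)}(1+2^{-l}|\xi|)^{-m-2}.
\]
Summing over $l$ proves the bound.
\end{proof}

\section{Appendix: Proof of Proposition \ref{prop:exch}}

Write $U_n=-\log A_n$. Raising every $U_n$ at unit speed raises $M$ in the direction $\one$. We will imitate this motion by moving only the levels in a few bounded intervals, at a speed $q(U_n)$, and treat the remainder one coordinate at a time.

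\subsection{Splitting the Direction}

Let $q$ be smooth with compact support, and put $\bar q=1+\|q\|_\infty$. If $n(i)$ is the path that is highest at $i$, then
\[
\langle\one,\nabla F(M)\rangle=\sum_nq(U_n)\frac{\partial F(M)}{\partial U_n}+\sum_i\big(1-q(U_{n(i)})\big)\partial_iF(M).
\]
By the Mecke formula and integration by parts against $e^{-u}du$, the first sum has expectation $E[F(M)\sum_n(q-q')(U_n)]$. The variable $\sum_n(q-q')(U_n)$ is centered, with variance $\int(q-q')^2e^{-u}du$.

For the second sum, condition on the $\sigma$-field $\mathcal G$ generated by all the $U_n$ and $\eta_n$. The $M_i$ are then independent. Fix $i$, let $v=\Var\eta_i$ and $\tau^2=\sigma^2+v$, and put
\[
z_n(x)=\frac{x-U_n-\eta_{n,i}+\tau^2/2}{\sigma}.
\]
For fixed $x$, the $z_n$ form a Poisson process with intensity
\begin{equation}\label{eq:zint}
\sigma e^{-x}e^{\sigma z-\sigma^2/2}\,dz .
\end{equation}
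With $\varrho=\phi/\Phi$, define
\[
\Pi(x)=\prod_n\Phi(z_n),\qquad a(x)=\frac1\sigma\sum_n\varrho(z_n),\qquad b(x)=\frac1\sigma\sum_n\big(1-q(U_n)\big)\varrho(z_n).
\]
We have $\varrho\le1+|z|$ and $|\varrho'|\le(1+|z|)\varrho$, and $\varrho$ has Gaussian decay at $+\infty$. So the series and their derivatives converge locally uniformly almost surely. Moreover $\Pi'=\Pi a$, $|b|\le\bar qa$, and $a(x)\to0$ as $x\to\infty$.

Given $\mathcal G$, the pair $(M_i,n(i))$ has density $\Pi(x)\varrho(z_n(x))/\sigma$. In particular $M_i$ has density $\Pi a$. Put
\[
D_i=(b'/a)(M_i),\qquad \omega_i=b(M_i)+D_i .
\]
The bound on $\varrho'$ gives $|D_i|\le\bar q\,\sigma^{-1}E[1+|\xi^*|\mid\mathcal G,M_i]$, where $\xi^*=\xi_{n(i),i}$. By the Mecke formula $\xi^*$ has the law $N(\sigma,1)$. Thus, for $\sigma\ge1$,
\begin{equation}\label{eq:D4}
ED_i^4\le C\bar q^4 .
\end{equation}

Next we use the identity $(b+b'/a)^2\Pi a=(\Pi b^2)'+\Pi b'^2/a$, a form of the hazard rate identity of Efron and Johnstone \cite{EJ}. Integrating it over $(x,\infty)$ and letting $x\to-\infty$ gives $E[\omega_i^2\mid\mathcal G]\le E[D_i^2\mid\mathcal G]<\infty$. Since $(\Pi b)'=(b+b'/a)\Pi a$, it follows that $\Pi b\in W^{1,1}(\R)$. Integration by parts in the $i$-th coordinate now gives
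\[
E\big[(1-q(U_{n(i)}))\partial_iF(M)\mid\mathcal G\big]=-E[F(M)\omega_i\mid\mathcal G],\qquad E[\omega_i\mid\mathcal G]=0 .
\]
The $\omega_i$ are conditionally independent. Hence $H=\sum_n(q-q')(U_n)-\sum_i\omega_i$ is a weight for $\one$, and
\begin{equation}\label{eq:split}
EH^2\le2\int(q-q')^2e^{-u}du+2\sum_iED_i^2 .
\end{equation}

\subsection{Bounding the Remainder}

Let $\phi_\tau$ be the $N(0,\tau^2)$ density, let $\pi$ be the standard Gumbel law, and put
\[
\tilde q(x)=\int q(u)\,\phi_\tau(u-x+\tau^2/2)\,du .
\]
We claim that, for $\sigma\ge1$ and an absolute constant $C$,
\begin{equation}\label{eq:rem}
ED_i^2\le8\|\tilde q-\tilde q'-1\|_{L^2(\pi)}^2+C\bar q^2\sigma^2e^{-\sigma^2/4}.
\end{equation}

First, $a(x)\ge\sigma^{-1}\sum_n\phi(z_n)I(z_n\ge\sigma)$. By (\ref{eq:zint}) this Poisson sum has mean $e^{-x}/2$, and its terms are at most $e^{-\sigma^2/2}$. The Chernoff bound gives $P(a(x)<e^{-x}/4)\le\exp(-e^{\sigma^2/2-x}/16)$. The conditional density of $M_i$ is at most $a$, so
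\[
P\big(a(M_i)<e^{-M_i}/4\big)\le\int\frac{e^{-x}}4\exp\big(-e^{\sigma^2/2-x}/16\big)dx=4e^{-\sigma^2/2}.
\]
Also $P(|M_i|>\sigma^2)\le2e^{-\sigma^2}$. On these two events we use (\ref{eq:D4}) and the Cauchy--Schwarz inequality. This leaves
\begin{equation}\label{eq:good}
ED_i^2\le C\bar q^2e^{-\sigma^2/4}+4\int_{-\sigma^2}^{\sigma^2}e^{x}E[\Pi(x)b'(x)^2]\,dx .
\end{equation}

Fix $x$, and let $N(du,dz)$ be the intensity of the points $(U_n,z_n)$. Its second marginal is (\ref{eq:zint}). Reweighting by $\Pi(x)/E\Pi(x)$, where $E\Pi(x)=\exp(-e^{-x})$, turns these points into a Poisson process with intensity $\Phi(z)N(du,dz)$. Since $\varrho'\Phi=\phi'-\phi\varrho$, under the new law $b'(x)$ has mean and variance
\[
\sigma^{-2}\int(1-q)(\phi'-\phi\varrho)\,dN\qquad\text{and}\qquad\sigma^{-4}\int(1-q)^2\varrho'^2\,\Phi\,dN .
\]
The functions $\phi\varrho$ and $\varrho'^2\Phi$ are integrable on $z\le0$ and are at most $C(1+z^2)e^{-z^2}$ on $z\ge0$. So their integrals against $e^{\sigma z-\sigma^2/2}dz$ are at most $C\sigma^2e^{-\sigma^2/4}$. The variance is therefore at most $C\bar q^2e^{-x-\sigma^2/4}$, and the term $\phi\varrho$ contributes at most $C\bar q\sigma e^{-x-\sigma^2/4}$ to the absolute value of the mean.

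The term $\phi'$ contributes the derivative in $x$ of
\[
E\sum_n(1-q(U_n))\frac{\phi(z_n(x))}{\sigma}=\int(1-q(u))\,e^{-u}\phi_\tau(x-u+\tau^2/2)\,du=e^{-x}(1-\tilde q(x)),
\]
which is $e^{-x}(\tilde q-\tilde q'-1)$. Altogether,
\[
e^xE[\Pi(x)b'(x)^2]\le e^{-e^{-x}}\Big(2e^{-x}(\tilde q-\tilde q'-1)^2+C\bar q^2\sigma^2e^{-x-\sigma^2/2}+C\bar q^2e^{-\sigma^2/4}\Big).
\]
Substituting this into (\ref{eq:good}) proves (\ref{eq:rem}).

\subsection{Choosing the Speed}

Fix a nonzero smooth $k\ge0$ supported in $[-1,1]$. For $0<\lambda<1/2$ let
\[
q_\lambda(u)=\frac{k(u+\sigma^2/2-\lambda\sigma^2)}{\phi_\sigma(\lambda\sigma^2)} .
\]
Then
\begin{equation}\label{eq:cost}
\|q_\lambda\|_\infty^2\le C\sigma^2e^{\lambda^2\sigma^2},\qquad
\int(q_\lambda-q_\lambda')^2e^{-u}du\le C\sigma^2e^{(1/4+(1/2-\lambda)^2)\sigma^2}.
\end{equation}
Writing $y=w-x+v/2$, we also have
\[
\tilde q_\lambda(x)=\frac\sigma\tau\int k(w)\exp\Big(\frac{\lambda^2\sigma^2v}{2\tau^2}-\frac{\lambda\sigma^2y}{\tau^2}-\frac{y^2}{2\tau^2}\Big)dw .
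\]
As $\sigma\to\infty$ and $v\to0$, the function $\tilde q_\lambda-\tilde q_\lambda'$ converges pointwise to $(1-\lambda)e^{\lambda x}\int k(w)e^{-\lambda w}dw$. It is dominated by $C(1+|x|)e^{\lambda|x|}$, which lies in $L^2(\pi)$. So the convergence holds in $L^2(\pi)$, uniformly in $i$.

Choose $\varepsilon_0\in(0,1/2)$ with $\varepsilon_0^2<\varepsilon$. The functions $e^{\lambda x}$ with $1/2-\varepsilon_0<\lambda<1/2$ span a dense subspace of $L^2(\pi)$. Indeed, if $G$ is orthogonal to them, then $\int G(x)e^{\lambda x}\pi(dx)$ is analytic for $\operatorname{Re}\lambda<1/2$ and vanishes on an interval. It then vanishes on the imaginary axis, which forces $G=0$.

Given $\varepsilon_1>0$, we can therefore take a finite combination $q=\sum_lc_lq_{\lambda_l}$, with $\lambda_l\in(1/2-\varepsilon_0,1/2)$ and with $c_l,\lambda_l$ independent of $\sigma$, such that
\[
\limsup_{\sigma\to\infty}\max_i\|\tilde q-\tilde q'-1\|_{L^2(\pi)}^2\le\varepsilon_1.
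\]
By (\ref{eq:cost}), $\bar q^2\sigma^2e^{-\sigma^2/4}\to0$ because every $\lambda_l<1/2$, and $\int(q-q')^2e^{-u}du=o(d)$ because $\varepsilon_0^2<\varepsilon$. Now (\ref{eq:split}) and (\ref{eq:rem}) give $\limsup EH^2/d\le16\varepsilon_1$. Since $\varepsilon_1$ is arbitrary, Proposition \ref{prop:exch} follows. \qed

\end{document}
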